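# Extrapolating Stress Laws in the Latent Space of a Diffusion Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SS-GEN sampler of Gupta and Deo continues a Weibull-type density into its tail by self-similarity, taking the directional decay rate $\Lambda^\star$ as an input. We ask whether the noise-to-data map of a standard diffusion or flow-matching model can be continued in the same way. We prove that this map is asymptotically homogeneous for every Weibull-type density on $\mathbb R^d$, without smoothness or convexity assumptions, and we identify its limit. Continuing the map radially from a latent ball gives a sampler that does not use $\Lambda^\star$, and we determine its large deviation rate. The sampler is logarithmically exact for all losses, in all linear coordinates, if and only if the limit set $\{\Lambda^\star\le1\}$ is convex. The guarantee extends to the model built from the empirical score of $n$ observations. Without convexity the error can be severe: for mixtures of three centred Gaussians, the tail exponent of a single coordinate can be wrong by an arbitrarily large factor.

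## 1. INTRODUCTION

Stress testing calls for scenarios more severe than any on record. A generative model can supply them only if some feature of the fitted distribution persists beyond the data. Gupta and Deo (2026a) use the self-similarity of the density. Their SS-GEN sampler keeps the distribution inside a ball and attaches an explicit radial law outside it. For Weibull-type data, the resulting rare-event probabilities are correct on the logarithmic scale, provided the directional rate $\Lambda^\star$ is known.

A diffusion model offers a second place to make this splice. It represents the data as $T(Z)$ with $Z$ Gaussian, and the tail of $Z$ is known. One could therefore use $T$ on a latent ball and continue it homogeneously outside. This raises a question: *does the generator inherit the self-similarity of the density, and does continuing the generator produce the right stress law?* The first answer is always yes. The second depends on the geometry of the tail.

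**i) The tail limit of the generator:** We construct a continuous homogeneous map $\Psi$, determined by $\Lambda^\star$ alone, such that $\Psi(T(z))=z+o(\|z\|)$. A large scenario $y$ thus has a latent rarity $\Lambda^\circ(y)=\|\Psi(y)\|^2/2$, which never exceeds its true rarity $\Lambda^\star(y)$. The two agree when the limit set is convex. Every nonconvex limit set makes them disagree after one direction is rescaled.

**ii) The accuracy of latent extrapolation:** Far beyond the splice, the continued generator obeys a large deviation principle with rate $\Lambda^\circ$. On the logarithmic scale it never understates a loss probability, it always reproduces the tail of the radius, and it is exact for convex limit sets. These statements also hold for an early-stopped model built from data. Two explicit Gaussian mixtures show that the error in the nonconvex case is unbounded.

**Literature review and positioning:** Three lines of work are relevant. The first extrapolates in data space. Besides SS-GEN (Gupta and Deo, 2026a,b), it includes the estimators of de Valk (2016) and the scenario generator of Deo (2026), which rescale events or observations and need no convexity. Cherkaoui, Halconruy and Ocello (2026) correct the extreme samples of a diffusion model after training. Our subject is the generator itself, and our results show that rescaling its input differs substantially from rescaling its output.

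The second line studies the regularity of $T$, which is the heat-flow map of Kim and Milman (2012). Lipschitz bounds are known for strongly log-concave targets, for Gaussian convolutions of compactly supported laws (Mikulincer and Shenfeld, 2023), and for log-Lipschitz perturbations of a Gaussian (Fathi, Mikulincer and Shenfeld, 2024). They bound the growth of $T$. We obtain its first-order asymptotics from a tail condition alone, which to our knowledge is new.

The third line concerns limits of transport maps and flows. For optimal transport between regularly varying laws, homogeneous tail limits were found by de Valk and Segers (2018) and Reber et al. (2026). Our method is closer to the study of particles in Burgers shocks by Bogaevsky (2004) and Khanin and Sobolevski (2016), from which we borrow the use of a monotone differential inclusion. Almost-everywhere uniqueness for expanding flows of this kind is familiar from Lions and Seeger (2024). Table 1 locates our results.

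**Table 1.** The closest results.

| Paper | Object | Hypothesis | Conclusion |
|---|---|---|---|
| This paper | Diffusion generator | Weibull-type tail | Tail limit and exact extrapolation rate |
| Gupta and Deo (2026a), light tails | Spliced density | Weibull-type tail, $\Lambda^\star$ known | Logarithmic accuracy |
| Kim and Milman (2012) | Diffusion generator | Strong log-concavity | Lipschitz bound |
| de Valk and Segers (2018) | Optimal transport map | Regular variation | Tail limit |

**Outline:** Section 2 defines the generator, and Section 3 finds its tail limit. Section 4 analyses the sampler, and Section 5 works out two examples. All proofs are in Appendix A.

## 2. Problem Description and Assumptions

Let $\xi$ have density $f$ on $\mathbb R^d$, and let $Z\sim N(0,I_d)$ be independent of $\xi$. Norms are Euclidean. We adopt the Weibull-type condition of Gupta and Deo (2026a), with the whole space as the supporting cone.

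**Assumption 1 (Weibull-type data).** There are $\gamma>0$ and a continuous function $\Lambda^\star:\mathbb R^d\setminus\{0\}\to(0,\infty)$ such that
$$-r^{-\gamma}\log f(ry)\to\Lambda^\star(y)\qquad(r\to\infty),$$
uniformly on compact subsets of $\mathbb R^d\setminus\{0\}$.

This assumption is in force throughout. The function $\Lambda^\star$ is homogeneous of degree $\gamma$. Put $\Lambda^\star(0)=0$ and $\lambda_-=\min_{\|y\|=1}\Lambda^\star(y)$. The *limit set* is $G=\{\Lambda^\star\le1\}$. It is convex when $f$ is log-concave or elliptical, and it is often nonconvex for mixtures.

The generator is defined by the equation
$$w'(\sigma)=m(\sigma,w(\sigma)),\qquad w(0)=z,\qquad m(\sigma,w)=\mathbb E[\xi\mid\sigma\xi+Z=w].\tag{1}$$
Up to a change of time, $w(\sigma)/\sigma$ solves the probability-flow equation of Song et al. (2021). Likewise $w(\sigma)/(1+\sigma)$ solves the flow-matching equation of Lipman et al. (2023) for linear interpolation with independent noise.

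**Lemma 2.1.** *For almost every $z$, the limit $T(z)=\lim_{\sigma\to\infty}w(\sigma)/\sigma$ exists, and $T(Z)$ has density $f$.*

The proof of Theorem 3.1 shows that, for every $z$, the solution is global and $w(\sigma)/\sigma$ stays bounded as $\sigma\to\infty$. On the exceptional null set, $T(z)$ denotes any limit point.

Having the right law does not by itself make a generator self-similar. For instance, one can first rotate $z$ through the angle $\log\|z\|$ without changing the law of the output. The results below depend on the dynamics (1).

## 3. Self-Similarity of the Generator

Far in the tail, the conditional law in (1) concentrates on its most likely points. For $s\ge0$ and $x\in\mathbb R^d$, define
$$V(s,x)=\min_{y}\Big\{\Lambda^\star(y)+\tfrac12\|x-sy\|^2\Big\},$$
and let $M(s,x)$ be the set of minimizers. A *path* is a locally absolutely continuous solution on $[0,\infty)$ of
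$$\dot x(s)\in\operatorname{conv}M(s,x(s)).\tag{2}$$
Several paths may start at the same point. The next result shows that a path is nevertheless determined by where it ends.

**Proposition 3.1.** *Every path has an endpoint $y=\lim_{s\to\infty}x(s)/s$, and every $y\in\mathbb R^d$ is the endpoint of exactly one path $x_y$. The map $\Psi(y)=x_y(0)$ is continuous, surjective and homogeneous of degree $\gamma/2$. The function $\Lambda^\circ=\|\Psi\|^2/2$ satisfies*
$$\lambda_-\|y\|^\gamma\le\Lambda^\circ(y)\le\Lambda^\star(y).\tag{3}$$
*For almost every $z$, the set $\Psi^{-1}(z)$ is a single point, denoted $T^\star(z)$.*

**Theorem 3.1.** *As $t\to\infty$,*
$$\sup_{\|z\|\le t}\|\Psi(T(z))-z\|=o(t).\tag{4}$$
*Moreover, for almost every $z$,*
$$t^{-2/\gamma}T(tz)\to T^\star(z)\qquad\text{and}\qquad\Lambda^\star(T^\star(z))=\tfrac12\|z\|^2 .$$

Thus neither the body of $f$ nor its lower-order tail factors affect the generator to first order. Along almost every latent ray, latent rarity equals true rarity.

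The remaining rays still matter. The open cone $\{\Lambda^\circ<\Lambda^\star\}$ is mapped by $\Psi$ into a null set, so its scenarios are generated by very thin latent regions. We measure the discrepancy by
$$q_\star=\min_{\|y\|=1}\frac{\Lambda^\circ(y)}{\Lambda^\star(y)}\in(0,1].$$

**Theorem 3.2.** *The limit set $G$ is convex if and only if $A\xi$ has $q_\star=1$ for every invertible matrix $A$. If $G$ is not convex, a contraction $A$ along a single direction gives $q_\star<1$.*

A discrepancy also forces the generator to be very steep.

**Corollary 3.1.** *Let $\mathrm{Lip}_t$ be the Lipschitz constant of $T$ on $\{\|z\|\le t\}$. Then*
$$\liminf_{t\to\infty}t^{-2}\log\mathrm{Lip}_t\ \ge\ \frac{1}{2d}\Big(\frac1{q_\star}-1\Big).$$

## 4. Simulation by Latent Extrapolation

Theorem 3.1 suggests the following sampler. It evaluates the generator only on a ball, and its only tail parameter is $\gamma$.

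> **Algorithm 1: Splicing in latent space**
>
> **Input:** generator $T$, latent threshold $t$, index $\gamma$.
>
> **I) Latent Step:** Draw $Z\sim N(0,I_d)$ and, independently, $S$ uniform on $[t/2,t]$.
>
> **II) Generation Step:** If $\|Z\|\le t$, set $\xi_t=T(Z)$. Otherwise set
> $$\xi_t=(\|Z\|/S)^{2/\gamma}\;T(SZ/\|Z\|).$$
>
> **Output:** the scenario $\xi_t$.

A latent radius $t$ corresponds to a data radius of order $t^{2/\gamma}$. The condition $t^2=o(u^\gamma)$ below is therefore the counterpart of the SS-GEN regime, in which the threshold is small compared with the stress level $u$.

**Theorem 4.1.** *Let $u\to\infty$ and $t=t(u)\to\infty$ with $t^2=O(u^\gamma)$. For every closed set $F$ and open set $U$,*
$$\limsup u^{-\gamma}\log\mathbb P(\xi_t/u\in F)\le-\inf_F\Lambda^\circ,\qquad\liminf u^{-\gamma}\log\mathbb P(\xi_t/u\in U)\ge-\inf_U\Lambda^\star .$$
*If $t^2=o(u^\gamma)$, the second bound holds with $\Lambda^\circ$ in place of $\Lambda^\star$. In that case $\xi_t/u$ satisfies the large deviation principle with speed $u^\gamma$ and rate $\Lambda^\circ$.*

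**Application to loss probabilities:** By a *loss* we mean a measurable function $L$ such that $u^{-1}L(uy_u)\to L^\star(y)$ whenever $y_u\to y$, where $L^\star$ is finite and is positive somewhere. Put
$$c^\star=\min_{L^\star\ge1}\Lambda^\star,\qquad c^\circ=\min_{L^\star\ge1}\Lambda^\circ,\qquad\varrho_u=\frac{\log\mathbb P(L(\xi_t)>u)}{\log\mathbb P(L(\xi)>u)} .$$

**Theorem 4.2.** *In the regime of Theorem 4.1:*

*(i) For every loss, all limit points of $\varrho_u$ lie in $[q_\star,1]$. For $L(y)=\|y\|$, we have $\varrho_u\to1$.*

*(ii) If $G$ is convex, then $\varrho_u\to1$ for every loss. Given $L(\xi_t)>u$, the law of $\xi_t/u$ concentrates on the minimizers of $\Lambda^\star$ over $\{L^\star\ge1\}$, as the true stress law does.*

*(iii) If $t^2=o(u^\gamma)$, then $\varrho_u\to c^\circ/c^\star$, and the minimum of this limit over all losses is $q_\star$. Hence the algorithm is logarithmically exact for every loss and every invertible linear image of $\xi$ if and only if $G$ is convex.*

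**Learning the generator from data:** Let $\xi^{(1)},\xi^{(2)},\dots$ be independent copies of $\xi$. In (1), replace the law of $\xi$ by the empirical law of the first $n$ observations. Stop at $\sigma=1/h_n$, where $h_n=e^{-\sqrt{\log n}}$, and put $\widehat T_n(z)=h_nw(1/h_n)$. This is the early-stopped diffusion model with the exact empirical score.

**Theorem 4.3.** *Fix $0<q<q_\star^2$, and run Algorithm 1 with $\widehat T_n$ and $t=\sqrt{2q\log n}$. For almost every data sequence, the conclusions of Theorems 4.1 and 4.2 on $\xi_t$ and $\varrho_u$ hold, conditionally on the data, along every sequence $u_n$ with $\log n=O(u_n^\gamma)$.*

For convex $G$, every $q\in(0,1)$ is allowed. The sampler is then logarithmically exact at probability $n^{-\kappa}$ for every $\kappa>0$, and at all smaller probabilities, without an estimate of $\Lambda^\star$.

## 5. Worked Examples

In both examples $\gamma=2$ and $t=o(u)$. The true and generated loss probabilities are $\exp(-(c^\star+o(1))u^2)$ and $\exp(-(c^\circ+o(1))u^2)$.

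**Example 1: Joint stress in two assets.** One of two assets is volatile, and the stress event requires both to be large.

**Proposition 5.1.** *Let $b>1$, and let $\xi$ be the equal mixture of $N(0,\operatorname{diag}(b^2,1))$ and $N(0,\operatorname{diag}(1,b^2))$. For $L(y)=\min(y_1,y_2)$,*
$$c^\star=\tfrac12(1+b^{-2}),\qquad c^\circ=b^{-1}.$$

The sampler replaces an arithmetic mean by a geometric mean. For $b=3$, a true probability $p$ is reported as $p^{3/5+o(1)}$. By Corollary 3.1, the heat-flow map of this mixture has $\log\mathrm{Lip}_t\ge\big((b-1)^2/(8b)-o(1)\big)t^2$.

**Example 2: A single asset.** One might hope that linear portfolios are safe, since their true exponents depend only on the convex hull of $G$. A one-factor model with three regimes shows otherwise.

**Proposition 5.2.** *Let $b\ge3$, $v_\pm=b(1,\pm1,0)$ and $v_0=(2,0,1)$. Let $\xi$ be the equal mixture of $N(0,I_3+vv^\top)$ over $v\in\{v_+,v_-,v_0\}$. For $L(y)=y_3$,*
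$$c^\star=\tfrac14,\qquad c^\circ\le 19/b .$$

The law of the third asset does not depend on $b$. Its generated tail exponent nevertheless tends to zero as the other two assets become more volatile. By Theorem 4.2(i), checking the tail exponent of the radius would not reveal the error.

## 6. Conclusion

The diffusion generator inherits the self-similarity of a Weibull-type density. Its radial continuation has tail rate $\Lambda^\circ$, and convexity of the limit set is exactly the condition for this to be the true rate in all linear coordinates. The results concern the population and empirical scores on the logarithmic scale. They do not address neural approximation error or densities supported on a proper cone.

## Appendix A. Proofs

We write $\Lambda$ for $\Lambda^\star$ and $B(y,\delta)$ for an open ball.

We use the following facts from Filippov (1988, §7). They apply to a differential inclusion whose right side is locally bounded and has a closed graph and nonempty convex values.

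- Solutions exist locally and continue until they leave every compact set.
- Locally uniform limits of solutions are solutions.
- If all solutions issued from a compact connected set exist up to a given time, their values at that time form a compact connected set (Kneser's property).

**Proof of Lemma 2.1:** Since $\xi$ has all moments, $m$ is smooth. The density $p_\sigma$ of $\sigma\xi+Z$ solves $\partial_\sigma p+\operatorname{div}(mp)=0$, and $\int\|m\|p_\sigma\le\mathbb E\|\xi\|$. For such a locally Lipschitz, integrable field, the flow exists from $p_0$-almost every point and carries $p_0$ to $p_\sigma$ (Ambrosio, Gigli and Savaré, 2008, Proposition 8.1.8).

The derivative of $w(\sigma)/\sigma$ is $-\sigma^{-2}\mathbb E[Z\mid\sigma\xi+Z=w(\sigma)]$, whose expected norm is at most $\sqrt d/\sigma^2$. So the limit exists almost surely. Its law is the limit of the laws of $\xi+Z/\sigma$. ∎

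**Proof of Proposition 3.1:** Comparison with $y=0$ shows that each $Y\in M(s,x)$ satisfies
$$\Lambda(Y)\le\|x\|^2/2,\qquad\|x-sY\|\le\|x\|.$$
Hence $M$ is nonempty and locally bounded, with a closed graph, and $V$ is locally Lipschitz. For $s>0$ the second inequality gives $s\|Y\|\le2\|x\|$ and $x\cdot Y\ge0$. These exclude blow-up forwards and backwards, respectively. So every local solution extends to a path, a path passes through every $(s,x)$, and $\|x(s)\|$ is nondecreasing.

*Step 1: paths separate.* Let $s>0$, $Y\in M(s,x)$ and $\tilde Y\in M(s,\tilde x)$. Adding the two optimality inequalities gives $(x-\tilde x)\cdot(Y-\tilde Y)\ge0$. This passes to convex hulls, so for any two paths
$$s\mapsto\|x(s)-\tilde x(s)\|\ \text{ is nondecreasing.}\tag{5}$$

*Step 2: $V$ is nondecreasing along paths.* Put $g(s)=V(s,x(s))$. Take $s>0$ at which $g$ and $x$ are differentiable and (2) holds. For $Y\in M(s,x(s))$, the function $r\mapsto\Lambda(Y)+\|x(r)-rY\|^2/2$ touches $g$ from above at $s$. Therefore
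$$g'(s)=(x-sY)\cdot(\dot x-Y)\quad\text{for every }Y\in M(s,x(s)).\tag{6}$$
Write $\dot x=\sum_i\pi_iY_i$ as a convex combination of minimizers. Averaging (6) gives
$$g'(s)=s\sum_i\pi_i\|Y_i-\dot x\|^2\ge0.\tag{7}$$

*Step 3: a speed bound.* Let
$$W(s,\rho)=\min_{r\ge0}\{\lambda_-r^\gamma+(\rho-sr)^2/2\},$$
and let $r_+$ be the largest minimizer for $\rho=\|x\|$. Clearly $sr_+\le\rho$.

If $Y\in M(s,x)$ has direction $e$, then $\|Y\|$ minimizes $\Lambda(e)r^\gamma+\|x-sre\|^2/2$ over $r\ge0$. This objective exceeds that of $W$ by
$$(\Lambda(e)-\lambda_-)r^\gamma+s(\|x\|-x\cdot e)r,$$
which is nondecreasing in $r$. Hence $\|Y\|\le r_+$.

Along a path, $\rho(s)=\|x(s)\|$ therefore has $\rho'\le r_+$. The touching argument of Step 2 gives $\frac d{ds}W(s,\rho(s))=(\rho-sr_+)(\rho'-r_+)\le0$ almost everywhere. Thus $\lambda_-r_+^\gamma\le W(s,\rho(s))\le\|x(0)\|^2/2$, and
$$\lambda_-\|\dot x(s)\|^\gamma\le\|x(0)\|^2/2.\tag{8}$$

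*Step 4: endpoints.* Suppose $\|x(0)\|\le b$ and $s\ge1$. By (8), $y(s)=x(s)/s$ is bounded in terms of $b$. For $Y\in M(s,x(s))$, comparison with $y(s)$ gives
$$\tfrac12\|x(s)-sY\|^2\le\Lambda(y(s))-\Lambda(Y).$$
It follows first that $\|y(s)-Y\|=O(1/s)$. Uniform continuity of $\Lambda$ on compact sets then gives $\|x(s)-sY\|\le\omega_b(s)$, for a function $\omega_b\downarrow0$ that does not depend on the path.

Since $\dot y=(s\dot x-x)/s^2$, the endpoint $y$ exists and
$$\|x(s)-sy\|\le\omega_b(s).\tag{9}$$
Also $g(s)\to\Lambda(y)$. By (7), and by integrating $\|\dot y\|\le\sqrt{2g(s)}/s^2$,
$$\tfrac12\|x(0)\|^2\le V(s,x(s))\le\Lambda(y),\qquad\|x(s)-sy\|\le\sqrt{2\Lambda(y)}.\tag{10}$$
Together, (8) and (10) give (3).

*Step 5: the map $\Psi$.* Take two paths that start in the ball of radius $b$ and have endpoints $y,\tilde y$. By (5) and (9),
$$\|x(s)-\tilde x(s)\|\le r\|y-\tilde y\|+2\omega_b(r)\qquad\text{for }r\ge\max(s,1).\tag{11}$$
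With (10), this shows that a path is determined by its endpoint and depends continuously on it.

Given $y$, take a path through $(k,ky)$ for each integer $k\ge1$. Their starting points are bounded, because $V(k,ky)\le\Lambda(y)$. Their endpoints tend to $y$ by (9). By (11) they converge locally uniformly to a path, whose endpoint is $y$ by (9).

So $\Psi$ is well defined and continuous. It is surjective because a path starts at every point. If $x$ is a path and $c>0$, then $s\mapsto cx(c^{2/\gamma-1}s)$ is a path with endpoint $c^{2/\gamma}y$. This gives homogeneity.

*Step 6: fibres.* By (5), the map $x(k)\mapsto x(0)$ is well defined and 1-Lipschitz on $\mathbb R^d$. By the area formula, almost all its fibres are countable. They are connected by Kneser's property, so almost all are single points. For almost every $z$ this holds for all integers $k$, and then the endpoint is unique. ∎

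The next lemma covers both the population and the empirical generator. Let $\ell\in(0,\infty]$, let $r_N\to0$, and let $s_N\in(0,\infty]$ tend to infinity. Consider probability measures $\nu_N$, with all moments finite, that satisfy two conditions.

**(H1)** For all $\delta>0$, all $y$ with $\Lambda(y)<\ell$, and all closed $F$,
$$\liminf\tfrac1N\log\nu_N(B(y,\delta))\ge-\Lambda(y),\qquad\limsup\tfrac1N\log\int_F(1+\|v\|)\,\nu_N(dv)\le-\min(\ell,\inf_F\Lambda).$$

**(H2)** For each $c<\ell$ there is $C$ such that, for large $N$, we have $\nu_N(B(y,1/s))\ge(2s)^{-CN}$ whenever $1\le s<s_N$, $\|y\|\ge r_N$ and $\Lambda(y)\le c$.

Let $m_N(s,x)$ be the mean of the probability measure proportional to $e^{-N\|x-sv\|^2/2}\nu_N(dv)$. Solve $\dot x=m_N(s,x)$ from $x(0)=z$, and put $T_N(z)=x(s_N)/s_N$. If $s_N=\infty$, take any limit point of $x(s)/s$.

**Lemma A.1.** *Let $0<a<q_\star\ell$. For large $N$, the map $T_N$ is defined on $\{\|z\|^2/2\le a\}$, and $\Psi(T_N(z))-z\to0$ uniformly on this ball.*

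**Proof:** *Step 1: the drift.* Let $(s'_N,x'_N)\to(s,x)$ with $V:=V(s,x)<\ell$. By (H1) at a minimizer, the normalizing integral of the tilted measure at $(s'_N,x'_N)$ is at least $e^{-N(V+o(1))}$.

Let $U$ be an open neighbourhood of $M(s,x)$, and fix $V<c'<\ell$. Cover $U^c$ by $\{\Lambda\ge c'\}$ and finitely many small balls centred in the compact set $\{\Lambda\le c'\}\setminus U$. Applying (H1) to each piece gives, for some $\eta>0$ and large $N$,
$$\int_{U^c}(1+\|v\|)\,e^{-N\|x'_N-s'_Nv\|^2/2}\,\nu_N(dv)\le e^{-N(V+\eta)} .$$
Hence the distance from $m_N(s'_N,x'_N)$ to $\operatorname{conv}M(s,x)$ tends to zero. In particular, the $m_N$ are eventually uniformly bounded on each compact subset of $\{V<\ell\}$.

*Step 2: bounded times.* Let $z_N\to z$ in the ball, with solutions $x_N$. It suffices to find a subsequence along which $T_N(z_N)$ is defined and converges to a point of $\Psi^{-1}(z)$.

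Fix $a/q_\star<c<\ell$. By (10) and the definition of $q_\star$, every path from $z$ has $V(s,x(s))\le a/q_\star<c$. Stop $x_N$ at the first time $\tau_N$ at which $V(s,x_N(s))=c$. The set $\{V\le c,\ s\le s_0\}$ is compact for each $s_0$. By Step 1 and the Arzelà–Ascoli theorem, along a subsequence the stopped solutions converge locally uniformly to some $x$, and $\tau_N\to\tau\in(0,\infty]$.

For any vector $e$ and $s<s'<\tau$, Step 1 and Fatou's lemma give
$$e\cdot(x(s')-x(s))\le\int_s^{s'}\max_{Y\in M(r,x(r))}e\cdot Y\,dr .$$
Taking a countable dense set of $e$ shows that $x$ solves (2) before time $\tau$. If $\tau$ were finite, $x$ would extend to a path from $z$ with $V(\tau,x(\tau))=c$, which is impossible. So $x$ is a path. Its endpoint $y$ satisfies $\Psi(y)=z$ and $\Lambda(y)<c$.

*Step 3: large times.* We bound the score by the logarithm of the density, as in Jiang and Zhang (2009). Jensen's inequality under the tilted measure gives
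$$e^{N\|x-sm_N(s,x)\|^2/2}\le\Big(\int e^{-N\|x-sv\|^2/2}\,\nu_N(dv)\Big)^{-1}\le\frac{e^{N/2}}{\nu_N(B(x/s,1/s))}.$$
By (H2), $y_N(s)=x_N(s)/s$ therefore satisfies
$$\|\dot y_N(s)\|\le s^{-2}\sqrt{1+2C\log(2s)}\tag{12}$$
whenever $1\le s<s_N$, $\Lambda(y_N(s))\le c$ and $\|y_N(s)\|\ge r_N$.

Take any $\delta>0$ with $B(y,4\delta)\subset\{\Lambda<c\}$. Choose $s_0\ge1$ such that $\|x(s_0)/s_0-y\|<\delta$ and the right side of (12) has integral less than $\delta$ over $[s_0,\infty)$. For large $N$, $y_N(s_0)\in B(y,\delta)$.

As long as $y_N$ stays in $B(y,4\delta)$, its displacement after $s_0$ is at most $\delta+2r_N$. To see this, apply (12) before its first visit to $\{\|v\|\le r_N\}$ and after its last visit. So $y_N$ exists and stays in $B(y,3\delta)$ up to time $s_N$. Since $\delta$ can be arbitrarily small, $T_N(z_N)\to y$. ∎

**Proof of Theorem 3.1:** Put $N=t^2$, and let $\nu_N$ be the law of $N^{-1/\gamma}\xi$. The substitution
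$$w=\sqrt N\,x,\qquad\sigma=N^{1/2-1/\gamma}s\tag{13}$$
turns (1) into $\dot x=m_N(s,x)$. With $s_N=\infty$, we have $T_N(z)=t^{-2/\gamma}T(tz)$.

By Assumption 1, $-\log f(v)=(1+o(1))\Lambda(v)$ as $\|v\|\to\infty$. Integration gives (H1) with $\ell=\infty$. Choose $r_0$ such that $f\ge e^{-2\Lambda}$ outside $B(0,r_0)$, and put $r_N=r_0N^{-1/\gamma}$. If $\|y\|\ge r_N$, at least half of $B(y,1/s)$ lies outside $B(0,r_N)$. This gives (H2), and Lemma A.1 proves (4).

Now suppose $\Psi^{-1}(z)=\{T^\star(z)\}$. By (3), $\Psi$ is proper, so (4) implies that $T_N(z_N)\to T^\star(z)$ whenever $z_N\to z$. Also $\Lambda(T^\star(z))\ge\|z\|^2/2$ by (3).

Suppose $\Lambda(T^\star(z))>c>\|z\|^2/2$. Then $\Lambda\circ T_N>c$ on a fixed ball $B$ around $z$ for all large $N$, so $\mathbb P(\Lambda(\xi)>cN)\ge\mathbb P(Z/\sqrt N\in B)$. The left side is at most $e^{-N(c+o(1))}$ and the right side is at least $e^{-N(\|z\|^2/2+o(1))}$. This is a contradiction. ∎

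**Proof of Theorem 3.2:** *Convex $G$.* Linear images of $G$ are convex, so we may take $A=I$. In (6), choose a minimizer $Y$ with the largest value of $\Lambda$. The convex set $D=\{\Lambda\le\Lambda(Y)\}$ contains $M(s,x)$, and hence contains $\dot x$. Moreover $Y$ minimizes $\|x-sy\|$ over $y\in D$. The projection inequality gives $(x-sY)\cdot(\dot x-Y)\le0$. With (7), this shows that $g$ is constant, so $\Lambda^\circ=\Lambda$.

*Nonconvex $G$.* Choose $a,b\in G$ and a point $p$ between them with $\Lambda(p)>1$. Use orthonormal coordinates $y=(y',y_d)$ in which $a'=b'=p'$. Put $A=\operatorname{diag}(1,\dots,1,\varepsilon)$ and $s=\varepsilon^{-1/2}$, and let $\varepsilon\to0$. Below, paths and $V$ refer to $A\xi$, whose rate is $\Lambda\circ A^{-1}$. Thus
$$V(s,x)=\min_y\Big\{\Lambda(y)+\tfrac12\|x'-sy'\|^2+\tfrac12(x_d-\sqrt\varepsilon\,y_d)^2\Big\}.\tag{14}$$

Let $J$ be the segment joining $x_{Aa}(s)$ and $x_{Ab}(s)$. By (10), $V\le1$ at both ends of $J$, and every $x\in J$ has $\|x'-sp'\|\le\sqrt2$ and $x_d=O(1)$.

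Given $x\in J$, choose an end $\bar x$ with $|x_d|\le|\bar x_d|$. Let $Y$ attain (14) at $\bar x$. Then $Y\in G$ and $\|x'/s-Y'\|=O(1/s)$. Using $(x'/s,Y_d)$ as a competitor in (14) gives, uniformly on $J$,
$$V(s,x)\le\Lambda(Y)+\tfrac12\bar x_d^{\,2}+o(1)\le V(s,\bar x)+o(1)\le1+o(1).\tag{15}$$

Let $\mathcal C=\{y:x_{Ay}(s)\in J\}$. This set is compact and contains $a$ and $b$. By (9), $A\mathcal C$ is the Hausdorff limit, as $r\to\infty$, of the sets $\{x(r)/r:x(s)\in J\}$. These sets are connected by Kneser's property. So $\mathcal C$ is connected, and it contains a point $y$ with $y_d=p_d$.

Suppose $A\xi$ has $q_\star=1$ along a sequence $\varepsilon\to0$. Then (10) and (15) give
$$\Lambda(y)=\tfrac12\|x_{Ay}(0)\|^2\le1+o(1).$$
The last bound in (10) now gives $\|y'-p'\|=O(1/s)$. Hence $y\to p$ and $\Lambda(p)\le1$, a contradiction. ∎

**Proof of Corollary 3.1:** Fix $y\ne0$ and $\eta>0$ with $\|\Psi(y)\|+\eta<1$. For small $\delta>0$, let $D_t=T^{-1}(t^{2/\gamma}B(y,\delta))$. By (4), $\|\Psi(T(z))-z\|\le o(1)\max(\|z\|,t)$ uniformly in $z$. So $D_t\subset tB(\Psi(y),\eta)$ for large $t$.

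Divide $\mathbb P(Z\in D_t)=\mathbb P(\xi\in t^{2/\gamma}B(y,\delta))$ by the infimum of the Gaussian density on that ball. This gives
$$t^{-2}\log\operatorname{Leb}(D_t)\le-\inf_{B(y,\delta)}\Lambda+\tfrac12(\|\Psi(y)\|+\eta)^2+o(1).$$
Suppose $\mathrm{Lip}_t<\infty$. Since $f>0$ on $t^{2/\gamma}B(y,\delta)$, the set $T(D_t)$ fills this ball up to a null set. Hence $\mathrm{Lip}_t^{\,d}\operatorname{Leb}(D_t)\ge1$ for large $t$. Let $\delta,\eta\to0$, and note that the supremum of $\Lambda-\Lambda^\circ$ over $\{\|\Psi\|<1\}$ is $(1/q_\star-1)/2$. ∎

**Proof of Theorem 4.1:** We allow the generator to depend on $t$, and use only the following two properties.

**(a)** For some $K>q_\star^{-1/2}$, we have $\sup_{\|z\|\le Kt}\|\Psi(T(z))-z\|=o(t)$.

**(b)** If $\|\Psi(v)\|<1$ and $\delta>0$, then $\mathbb P(T(Z)\in t^{2/\gamma}B(v,\delta))\ge e^{-t^2(\Lambda(v)+o(1))}$.

For the population generator, they follow from (4) and (H1). Put $N=u^\gamma$.

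*Upper bound.* By (a) and homogeneity, $\|\Psi(\xi_t)\|\le(1+o(1))\|Z\|+o(t)$, with deterministic error terms. Since $t=O(\sqrt N)$, the event $\xi_t/u\in F$ forces $\|Z\|\ge\sqrt N(\inf_F\|\Psi\|-o(1))$. The Gaussian tail gives the bound.

*Lower bound.* For $\|\Psi(v)\|<1$ and $\eta>0$, put
$$D(v)=\{z:\|z\|\le Kt,\ T(z)\in t^{2/\gamma}B(v,\delta)\}.$$
If $\delta\le\eta$ is small enough and $t$ is large, then
$$D(v)\subset tB(\Psi(v),\eta),\qquad\mathbb P(Z\in D(v))\ge e^{-t^2(\Lambda(v)+o(1))}.\tag{16}$$
The inclusion follows from (a). The inequality follows from (b), because $\Lambda(v)<1/(2q_\star)<K^2/2$ makes $\mathbb P(\|Z\|>Kt)$ negligible.

Pass to a subsequence along which $t/\sqrt N\to\theta\in[0,\infty)$. By continuity of the rates, it suffices to consider points $y\in U$ for which $\rho=\|\Psi(y)\|$ is neither $0$ nor $\theta$.

If $\rho<\theta$, take $v=\theta^{-2/\gamma}y$. For small $\eta$, the event $Z\in D(v)$ implies $\|Z\|<t$ and $\xi_t/u\in U$. Then (16) gives the lower bound $-\Lambda(y)$.

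If $\rho>\theta$, take $v=(3/(4\rho))^{2/\gamma}y$, so that $\|\Psi(v)\|=3/4$. For $\eta<1/4$, the set $D(v)$ lies in the shell $t/2<\|z\|<t$. The vector $Z'=SZ/\|Z\|$ is independent of $\|Z\|$, and its density on this shell is at least a constant times $t^{-d}$. Bounding the Gaussian density from above in (16) gives a lower bound on $\operatorname{Leb}(D(v))$, and hence
$$\mathbb P(Z'\in D(v))\ge\exp\Big(-t^2\big[\Lambda(v)-\tfrac12(\tfrac34-\eta)^2+o(1)\big]\Big).$$
The independent event $\rho\sqrt N\le\|Z\|\le(\rho+\eta)\sqrt N$ has probability $e^{-N(\rho^2/2+o(1))}$. When both events occur, $\|Z\|>t$ and
$$\frac{\xi_t}{u}=\Big(\frac{\|Z\|}{\sqrt N}\cdot\frac{t}{\|Z'\|}\Big)^{2/\gamma}\,\frac{T(Z')}{t^{2/\gamma}} .$$
For small $\eta$ this point is close to $(4\rho/3)^{2/\gamma}v=y$, so it lies in $U$. Letting $\eta\to0$ gives
$$\liminf\tfrac1N\log\mathbb P(\xi_t/u\in U)\ge-\Lambda^\circ(y)-\Big(\frac{3\theta}{4\rho}\Big)^2\big(\Lambda(y)-\Lambda^\circ(y)\big).$$
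The right side is at least $-\Lambda(y)$, and it equals $-\Lambda^\circ(y)$ when $\theta=0$. ∎

**Proof of Theorem 4.2:** The convergence $u^{-1}L(u\,\cdot)\to L^\star$ is locally uniform, and $L^\star$ is continuous and homogeneous of degree one. For fixed $\varepsilon,R>0$ and large $u$,
$$\{L^\star>1+\varepsilon,\ \|y\|<R\}\subset\{y:L(uy)>u\}\subset\{L^\star\ge1-\varepsilon\}\cup\{\|y\|\ge R\}.\tag{17}$$
Apply Theorem 4.1, and let $R\to\infty$ and $\varepsilon\to0$. All limit points of $-u^{-\gamma}\log\mathbb P(L(\xi_t)>u)$ then lie in $[c^\circ,c^\star]$, and the limit is $c^\circ$ when $t^2=o(u^\gamma)$. By (H1), the same argument gives the limit $c^\star$ for $\xi$.

(i) We have $c^\circ\ge q_\star c^\star$. For the Euclidean norm, (3) gives $c^\circ=c^\star=\lambda_-$.

(ii) Here $\Lambda^\circ=\Lambda$. Remove an open neighbourhood of the minimizers from the right side of (17). For small $\varepsilon$ and large $R$, compactness of the sublevel sets shows that the infimum of $\Lambda$ on the remainder exceeds $c^\star$. So the conditional probability of the remainder tends to zero, both for $\xi_t/u$ and for $\xi/u$.

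(iii) The loss $L=\Lambda^{1/\gamma}$ has $c^\star=1$ and $c^\circ=q_\star$. The equivalence follows from Theorem 3.2. ∎

**Proof of Theorem 4.3:** Put $N=\log n$, and let $\nu_N$ be the empirical law of the points $N^{-1/\gamma}\xi^{(i)}$, $i\le n$. By (13), $N^{-1/\gamma}\widehat T_n(\sqrt Nz)=T_N(z)$ with $s_N=N^{1/\gamma-1/2}/h_n$. Note that $s_N\to\infty$ and $s_N=n^{o(1)}$. We verify (H1) and (H2) almost surely, with $\ell=1$ and $r_N=r_0N^{-1/\gamma}$.

For large $R$, we have $\mathbb P(\|\xi\|>RN^{1/\gamma})\le n^{-3}$. So the $\nu_N$ are eventually supported in a fixed ball. Now fix a ball $B$ and $c\in(0,1)$.

- If $\inf_B\Lambda<c$, then $\mathbb E\nu_N(B)\ge n^{-c}$ for large $n$. Chernoff's bound gives $\nu_N(B)\ge n^{-c}/2$, except with probability at most $\exp(-n^{1-c}/8)$.
- If $\inf_B\Lambda>c$, then likewise $\nu_N(B)\le2n^{-c}$, except with probability at most $\exp(-n^{1-c}/3)$.

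Apply the Borel–Cantelli lemma to rational balls and rational $c$, and cover compact sets by finitely many such balls. This proves (H1).

For (H2), fix $c<1$ and take a $1/(2s_N)$-net of $\{\|y\|\ge r_N,\ \Lambda(y)\le c\}$ consisting of $n^{o(1)}$ points of that set. By Assumption 1 and the half-ball argument used for Theorem 3.1, the ball of radius $1/(2s_N)$ around each net point has expected $\nu_N$-mass at least $n^{-c-o(1)}$. The probability that one of these balls contains no observation is therefore summable in $n$. So eventually every ball in (H2) has mass at least $1/n\ge(2s)^{-2N}$.

Since $q<q_\star^2$, there is $K$ with $1/q_\star<K^2<q_\star/q$. Lemma A.1 with $a=K^2q$ gives property (a).

Given the data, $\widehat T_n(Z)$ has the law of a uniformly chosen observation plus independent noise $h_nZ$, as in the proof of Lemma 2.1. If $\|\Psi(v)\|<1$, then $\Lambda((2q)^{1/\gamma}v)<q/q_\star<1$. So (H1) gives property (b). The proofs of Theorems 4.1 and 4.2 now apply without change. ∎

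For the examples, note that a finite mixture of nondegenerate laws $N(0,\Sigma_i)$ has $\gamma=2$ and $\Lambda(y)=\min_iy^\top\Sigma_i^{-1}y/2$. Minimizing each quadratic gives
$$M(s,x)=\big\{s\Sigma_i(I+s^2\Sigma_i)^{-1}x:\ i\text{ minimizes }x^\top(I+s^2\Sigma_i)^{-1}x\big\}.\tag{18}$$

**Proof of Proposition 5.1:** Clearly $c^\star=\Lambda(1,1)=(1+b^{-2})/2$. Both velocities in (18), and hence all their convex combinations, give
$$\frac{d}{ds}(x_1x_2)=\Big(\frac{s}{1+s^2}+\frac{b^2s}{1+b^2s^2}\Big)x_1x_2 .$$
So a path from $z$ has an endpoint with $y_1y_2=bz_1z_2\le b\|z\|^2/2$. Hence $\Lambda^\circ(y)\ge y_1y_2/b$, and $c^\circ\ge1/b$.

On the diagonal both indices are minimizers. The average of the two velocities gives the path
$$x(s)=\big[(1+s^2)(1+b^2s^2)\big]^{1/4}(1,1),$$
with endpoint $\sqrt b\,(1,1)$. Thus $\Lambda^\circ(1,1)=1/b$. ∎

**Proof of Proposition 5.2:** The third coordinate has variance $1$, $1$ or $2$ in the three regimes, so $c^\star=1/4$.

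Substitute $\tau=s/\sqrt{1+s^2}\in[0,1)$ and $x(s)=\sqrt{1+s^2}\,X(\tau)$. The endpoint is then $X(1)$. Since $I+s^2(I+vv^\top)=(1+s^2)(I+\tau^2vv^\top)$, formula (18) turns (2) into
$$X'\in\operatorname{conv}\Big\{\frac{\tau\,(v\cdot X)\,v}{1+\tau^2\|v\|^2}:\ v\text{ maximizes }Q_v=\frac{(v\cdot X)^2}{1+\tau^2\|v\|^2}\Big\}.$$
Put
$$\tau_*^2=\frac{1-4b^{-2}}3,\qquad\rho=(1+2b^2\tau_*^2)^{1/4}=\Big(\frac{2b^2-5}3\Big)^{1/4}.$$
We construct a solution from $e_1=(1,0,0)$ in two pieces.

For $\tau\le\tau_*$, take $X(\tau)=(1+2b^2\tau^2)^{1/4}e_1$. Then
$$Q_{v_\pm}=\frac{X_1^2}{b^{-2}+2\tau^2}\ge\frac{4X_1^2}{1+5\tau^2}=Q_{v_0},$$
and $X'$ is the average of the velocities for $v_+$ and $v_-$.

For $\tau\ge\tau_*$, take
$$X(\tau)=\rho e_1+k(\tau)v_0,\qquad k(\tau)=\frac{2\rho}5\bigg(\sqrt{\frac{1+5\tau^2}{1+5\tau_*^2}}-1\bigg).$$
Its derivative is the velocity for $v_0$. Moreover
$$\frac{Q_{v_\pm}}{Q_{v_0}}=\Big(\frac{\rho+2k}{2\rho+5k}\Big)^2\,\frac{1+5\tau^2}{b^{-2}+2\tau^2}\le1,$$
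because the first factor is at most $1/4$ and the second decreases from the value $4$ at $\tau_*$.

So $X$ defines a path from $e_1$, and its endpoint $y$ has $\Lambda^\circ(y)=1/2$. Since $\tau_*^2\le1/3$, we have $y_3=k(1)\ge\rho/5$. By homogeneity, for $b\ge3$,
$$c^\circ\le\frac1{2y_3^2}\le\frac{25}2\sqrt{\frac3{2b^2-5}}\le\frac{19}b.\qquad∎$$
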